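# Dependence of the Surrogate Constraint Method on the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number $m$ of inequalities affects the basic surrogate constraint method of Yang and Murty, run with a fixed relaxation parameter $0<\lambda<2$. With equal weights, halving the largest violation can take order $m^2$ steps on a well-conditioned system. Suppose that the feasible set contains a ball whose center is at most $\kappa$ radii from the starting point. For fixed $\kappa$ and large $m$, each of the three Yang–Murty weight rules then needs only $(\log m)^{O(\kappa^2)}$ steps. For equal weights, the exponent must be of order $\kappa^2$, and no bound that is polynomial in $\kappa$ can have a power of $m$ below the first. If the rows have nonnegative inner products and $\lambda>1$, equal weights give an exactly feasible point after $2\log_\lambda m+O(1)$ steps in the worst case. The examples for the lower bounds contain repeated rows.

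**Key Words.** Linear inequalities, surrogate constraints, equal weights, iteration complexity, finite termination.

## 1. Introduction

Let $A$ be an $m\times n$ matrix with rows of unit length, and suppose that the system

$$Ax\le b \tag{1}$$

has a solution. The relaxation method (Refs. 1 and 2) looks for one by projecting onto a single violated constraint at a time. The surrogate constraint method of Yang and Murty (Ref. 3), which has a forerunner in Ref. 4, projects onto a weighted sum of all the violated constraints. Three weight rules are proposed in Ref. 3: equal weights, weights proportional to the violations, and mixtures of the two.

The method is intended for very large $m$, and its reported advantage grows with the problem size. Yet its step bound in Ref. 3 contains the factor $m^2$. There is a reason to take this factor seriously. A crowd of slightly violated constraints can outweigh one badly violated constraint, and the step is then short. The question of this paper is how long such a crowd can hold the method back.

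With equal weights, the method is Polyak's subgradient method (Ref. 5) for the sum of the violations. The analyses that we know, including those of more general surrogate and averaged projection methods (Refs. 6 and 7), estimate the progress of each step separately. For the rules above, this costs a power of $m$. The classical use of an interior ball (Refs. 2 and 8) lowers the power but does not remove it. The test problems of Ref. 3 all have interior solutions, so this case is of particular interest.

Let $T$ be the number of steps needed to halve the largest violation. When there is an interior ball, let $\kappa$ bound the distance from the starting point to its center, measured in radii. For every fixed relaxation parameter $\lambda\in(0,2)$, we prove the following.

(i) Without an interior ball, equal weights can give $T\ge cm^2$, even on a well-conditioned system in the plane (Theorem 3.1).

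(ii) For fixed $\kappa$, all three rules give $T=O((\log m)^{16\kappa^2+2})$, in every dimension (Theorem 4.1).

(iii) For equal weights, every fixed $\kappa$ above a constant, and large $m$, one can have $T\ge(\log m)^{c\kappa^2}$ (Corollary 5.1).

(iv) The elementary bound $T=O(m\kappa^2)$ is attained by equal weights on systems in which $\kappa$ grows as an arbitrarily small power of $m$ (Corollary 5.1).

(v) If the rows have nonnegative inner products and $\lambda>1$, equal weights reach an exactly feasible point within $1+2\log_\lambda m$ steps. This is sharp up to an additive constant (Theorem 6.1).

The main results are (ii) to (iv). Delays caused by crowds can be nested, and each level of nesting multiplies the number of steps by a logarithmic factor. But each level needs a new direction, which makes an almost right or obtuse angle with the previous ones, and an interior ball leaves room for only $O(\kappa^2)$ such directions.

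Two ingredients have known sources. The count of directions is the argument of the perceptron convergence theorem (Ref. 9). The proof of the upper bound in (v) carries Radzik's one-dimensional analysis of the Newton–Dinkelbach method (Ref. 10; see also Ref. 11) over to higher dimensions.

## 2. Notation and Assumptions

- $A_i$ = $i$th row of $A$, with $\|A_i\|=1$;
- $K$ = solution set of (1), assumed nonempty;
- $r_i(x)=A_ix-b_i$, and $r(x)$ is the vector of these residuals;
- $I(x)=\{i:r_i(x)>0\}$;
- $\phi(x)=\max_i r_i(x)^+$, the largest violation, where $a^+=\max\{a,0\}$;
- $f(x)=\sum_i r_i(x)^+$, the total violation;
- $d(x,K)$ = Euclidean distance from $x$ to $K$, so that $\phi(x)\le d(x,K)$;
- $x^0\notin K$ is the starting point, and $\phi_0=\phi(x^0)$;
- $T$ = first $k$ with $\phi(x^k)\le\phi_0/2$.

Logarithms are natural unless a base is shown. Where stated, we assume that

$$K\text{ contains a ball with center }z\text{ and radius }\rho>0,\qquad \|x^0-z\|\le\kappa\rho. \tag{2}$$

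Then $\kappa>1$. By Lemma 3.1 below, (2) remains true when $x^0$ is replaced by a later iterate. Hence, a bound on $T$ in terms of $m$ and $\kappa$, multiplied by $\lceil\log_2(\phi_0/\epsilon)\rceil$, bounds the number of steps to reach $\phi\le\epsilon$.

## 3. Basic Method

Fix $0<\lambda<2$ and $0\le\omega\le1$.

**Step $k+1$.** Put $I_k=I(x^k)$, and stop if this set is empty. Otherwise, define the row vector $\pi$ by

$$\pi_i=(1-\omega)/|I_k|+\omega\, r_i(x^k)/f(x^k),\qquad i\in I_k,$$

with $\pi_i=0$ for the other indices. Set

$$v_k=\frac{(\pi A)^{\top}}{\|\pi A\|},\qquad d_k=\frac{\pi r(x^k)}{\|\pi A\|},\qquad \sigma_k=\lambda d_k,\qquad x^{k+1}=x^k-\sigma_kv_k .$$

Here $\pi A\ne0$, because $K\neq\varnothing$. Equal weights correspond to $\omega=0$, and the experiments of Ref. 3 use $\omega=0.2$. For $\omega=0$, the step reads

$$x^{k+1}=x^k-tg,\qquad g=\sum_{i\in I_k}A_i^{\top},\qquad t=\lambda f(x^k)/\|g\|^2. \tag{3}$$

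The step bound of Ref. 3 is stated for a variant that ignores violations of size at most $\epsilon$. For that variant, the inequality $\|\pi A\|\le1$ removes the factor $m^2$, but the bound is still of order $\epsilon^{-2}$. Any finite run of the method above is also a run of the variant for all small $\epsilon$.

**Convergence Results.** The first lemma is standard.

**Lemma 3.1.** We have $d_k\ge\phi(x^k)/m$. If $K$ contains the ball with center $z$ and radius $\rho\ge0$, then

$$v_k^{\top}(x^k-z)\ge d_k+\rho, \tag{4}$$

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda(2-\lambda)d_k^2-2\rho\sigma_k. \tag{5}$$

**Proof.** We have $\|\pi A\|\le1$. By the Cauchy–Schwarz inequality, $\pi r(x^k)\ge f(x^k)/|I_k|$. This gives the first claim. The half space $\{x:v_k^{\top}(x^k-x)\ge d_k\}$ contains $K$, and hence the ball. This is (4), and (5) follows on expanding the square. □

**Theorem 3.1.** For every $\omega$,

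$$T\le 4m^2d(x^0,K)^2/[\lambda(2-\lambda)\phi_0^2].$$

For $\omega=0$ and all large odd $m$, there is a system in the plane with $d(x,K)\le\sqrt2\,\phi(x)$ for all $x$, and a starting point for which $T\ge cm^2$. Here $c>0$ depends only on $\lambda$.

**Proof.** For the upper bound, sum (5) with $\rho=0$, using $d_k>\phi_0/(2m)$ for $k<T$.

For the lower bound, take $q$ copies of $u\le0$, $q$ copies of $-u\le0$, and the constraint $w\le0$. Start at $(u^0,1)$, with $0<u^0<1/q$. Put $U=q|u|$. If $u\ne0$ and $w>0$, a step replaces $U$ by $|U-q^2t|$ and $w$ by $w-t$, where $t=\lambda(U+w)/(q^2+1)$.

Put $B=22/(2-\lambda)$. Take $q$ so large that $q^2\ge B$ and $\lambda(q^2+B)/(q^2+1)\le1+\lambda/2$. Then the inequality $U\le Bw$ is preserved, since

$$U-q^2t+Bt\le U,\qquad q^2t-U+Bt\le(\lambda/2)U+2w\le Bw .$$

Hence, $t\le2(B+1)w/q^2$. So $T\ge q^2/[4(B+1)]$, provided that $u$ never vanishes.

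If $\lambda=1$, each step ends on a line $w=\pm qu$, with $w>0$, so $u\neq0$. If $\lambda\ne1$, each sequence of signs of $u$ defines an invertible linear map. So only countably many values of $u^0$ lead to $u=0$, and we choose another. □

**Theorem 3.2.** Under (2), for every $\omega$,

$$d(x^0,K)\le2\kappa\phi_0,\qquad \sum_k\sigma_k\le2\kappa^2\phi_0,\qquad T\le4m\kappa^2/\lambda .$$

**Proof.** Summing (5) gives $\sum\sigma_k\le\|x^0-z\|^2/(2\rho)$. If $\rho\le2\phi_0$, the first two claims follow.

Otherwise, put $z'=x^0+(2\phi_0/\rho)(z-x^0)$. Then $r_i(z')\le-\phi_0$ for all $i$, and $\|z'-x^0\|\le2\kappa\phi_0$. The same argument applies to the ball with center $z'$ and radius $\phi_0$.

Finally, $\sigma_k>\lambda\phi_0/(2m)$ for $k<T$. □

## 4. Polylogarithmic Bound

Theorem 3.2 allows all the steps to be short. We now show that, for fixed $\kappa$ and large $m$, they cannot be.

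For $\omega=0$, put $F=f$ and $\Gamma=1$. For $\omega>0$, put $F(x)=\|r(x)^+\|$ and $\Gamma=1/\omega$. In both cases, $\phi\le F\le m\phi$.

**Lemma 4.1.** For every $y\in\mathbb R^n$,

$$v_k^{\top}(y-x^k)\le\Gamma d_k\,F(y)/F(x^k).$$

**Proof.** The left side is at most $\pi r(y)/\|\pi A\|$. If $\omega=0$, then

$$\pi r(y)\le f(y)/|I_k|=\pi r(x^k)\,f(y)/f(x^k).$$

If $\omega>0$, both of the vectors mixed in $\pi$ have norm at most $F(x^k)/f(x^k)$. Therefore,

$$\pi r(y)\le F(x^k)F(y)/f(x^k),\qquad \pi r(x^k)\ge\omega F(x^k)^2/f(x^k),$$

and the claim follows. □

A *window* is a nonempty set of consecutive indices in $\{0,\dots,T-1\}$. For a window $W$, let $V(W)$ be the convex hull of the unit vectors $v_k$, $k\in W$.

**Lemma 4.2.** Assume (2). There is a constant $C$, depending only on $\lambda$ and $\omega$, with the following property. Every window $W$ can be partitioned into at most

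$$Q=C\kappa^2\log^2(2m\kappa)$$

windows, such that each part $W'$ is either a single index or has a vector $y\in V(W)$ with

$$v_k^{\top}y\le1/(8\kappa^2),\qquad\text{for all }k\in W'. \tag{6}$$

**Proof.** Scale so that $\phi_0=1$. By (5), the distance to $K$ does not increase. So Theorem 3.2 gives $1/2<F(x^k)\le2m\kappa$ for $k<T$.

First cut $W$ into *epochs*. An epoch that begins at the index $e$ continues as long as $F(x^k)>F(x^e)/2$. The value of $F$ at least halves from the beginning of one epoch to that of the next. So there are at most $1+\log_2(4m\kappa)$ epochs.

Consider the epoch beginning at $e$, and make $\{e\}$ a part. For $k>e$, put

$$\ell_k=\sigma_e+\dots+\sigma_{k-1},\qquad\text{so that}\qquad \lambda/(2m)\le\ell_k\le2\kappa^2 .$$

Let $\beta=\lambda/(16\Gamma\kappa^2)$. Group the indices $k>e$ of the epoch by the value of $\lfloor\log\ell_k/\log(1+\beta)\rfloor$. The groups are windows, and there are $O(\kappa^2\log(2m\kappa))$ of them. Make the last index of each group a part. The rest of the group, if nonempty, is another part $W'$. The total number of parts is at most $Q$.

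Let $a$ be the first index of such a $W'$, and put

$$y=(x^e-x^a)/\ell_a=\sum_{k=e}^{a-1}(\sigma_k/\ell_a)\,v_k\in V(W).$$

For $k\in W'$, the index $k+1$ is in the same group, so $\ell_{k+1}-\ell_a<\beta\ell_a$. By Lemma 4.1 and the definition of an epoch,

$$\begin{aligned}
\ell_a\,v_k^{\top}y&=v_k^{\top}(x^e-x^k)+v_k^{\top}(x^k-x^a)\\
&\le2\Gamma\sigma_k/\lambda+(\ell_k-\ell_a)\\
&\le(2\Gamma/\lambda)(\ell_{k+1}-\ell_a)<\ell_a/(8\kappa^2).
\end{aligned}$$

This is (6). □

**Theorem 4.1.** Under (2), for every $\omega\in[0,1]$,

$$T\le(\kappa^2+1)\,\big[C\kappa^2\log^2(2m\kappa)\big]^{\lceil8\kappa^2\rceil},$$

where $C$ depends only on $\lambda$ and $\omega$.

**Proof.** By (5), $\sum\sigma_k\le\kappa^2\rho/2$. Group the indices $k<T$ by the value of $\lfloor2(\sigma_0+\dots+\sigma_{k-1})/\rho\rfloor$. This gives at most $\kappa^2+1$ windows.

Let $W_0$ be one of them, with first index $a$. For $k\in W_0$, we have $\|x^k-x^a\|<\rho/2$, so (4) gives $v_k^{\top}(x^a-z)\ge\rho/2$. Since $\|x^a-z\|\le\kappa\rho$,

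$$\|y\|\ge1/(2\kappa),\qquad\text{for all }y\in V(W_0). \tag{7}$$

Partition $W_0$ by Lemma 4.2, then partition each part, and so on, for $D=\lceil8\kappa^2\rceil$ rounds. Suppose that a part with more than one index remains. Then there are windows $W_0\supset W_1\supset\dots\supset W_D$ and vectors $y_j\in V(W_{j-1})$ such that $y_j$ satisfies (6) on $W_j$.

For $i>j$, we have $y_i\in V(W_j)$, and so $y_i^{\top}y_j\le1/(8\kappa^2)$. The mean $\bar y$ of $y_1,\dots,y_D$ lies in $V(W_0)$, and

$$\|\bar y\|^2\le\frac1D+\frac{D-1}{D}\cdot\frac1{8\kappa^2}<\frac1{4\kappa^2}.$$

This contradicts (7). Hence, all the parts are single indices, and $W_0$ has at most $Q^D$ elements. □

## 5. Lower Bounds for Equal Weights

In this section, $\omega=0$. We build a chain of narrow wedges, each with many more rows than the one before. A step on one wedge violates the next, and the method must clear that wedge before it can return to the first.

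Put $B=22/(2-\lambda)$ and $L=9(B+4)$. Choose $0<\theta_0\le1/2$ such that, for $0<\theta\le\theta_0$,

$$4B\theta^2\le1,\qquad \lambda(1+4B\theta^2)\le1+\lambda/2,\qquad L\theta^2\le1/14. \tag{8}$$

Given such a $\theta$, an integer $s\ge1$, and a number $\Lambda\ge2$, define

$$\eta=\frac18\Big(\frac{\lambda}{64L\Lambda}\Big)^s,\qquad M=\Big\lceil\frac{24(B+1)(B+3)}{\eta L\theta^2}\Big\rceil,\qquad a_j=(L\theta^2)^j,\qquad\delta_j=\eta a_j .$$

In particular, $M\ge16$ and $M\ge\theta^{-2}$.

The variables are $u_0,\dots,u_s$ and $w_{-1},w_0,\dots,w_s$. Write

$$h_j=\theta(w_j-w_{j-1}/2),\qquad H_j=h_j+\delta_j .$$

For $j=0,\dots,s$, *level* $j$ of the system consists of

$$M^j\text{ copies of }\ h_j+u_j\le0,\qquad 2M^j\text{ copies of }\ h_j-u_j\le0 .$$

All the rows have the same length, which is at most $5/4$. Normalizing them would change neither the iterates nor $T$, so we leave them as they are. The starting point is $u=0$, $w_{-1}=0$, and $w_j=2^{-j}/\theta$ for $j\ge0$. There, $h_0=1$ and $h_j=0$ for $j\ge1$.

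Consider a step (3). Let $N_j$ be the number of violated rows of level $j$. Let $E_j$ be the number of these of the first kind minus the number of the second kind. If $N_j>0$, then

$$M^j\le|E_j|\le2M^j,\qquad |E_j|\le N_j\le3M^j .$$

Put $p_j=t|E_j|$ and $P_j=tN_j$, so that $P_j\le3p_j$, and put $P_{-1}=P_{s+1}=0$. The step makes the changes

$$\Delta u_j=-tE_j,\qquad \Delta h_j=\theta^2\big[(P_{j-1}+P_{j+1})/2-5P_j/4\big]. \tag{9}$$

The *level of the step* is the largest $J$ with $N_J>0$. We have $\|g\|\le(5/4)\sum N_j\le4M^J$ and $f\ge M^Jh_J$. Therefore,

$$P_J\ge\lambda h_J/16. \tag{10}$$

**Lemma 5.1.** At every iterate and for all $j$,

$$|u_j|\le BH_j,\qquad \sum_{i\ge j}h_i\le a_j. \tag{11}$$

In every step, $P_j\le6(B+4)H_j$.

**Proof.** Both inequalities in (11) hold at the start. Assume them at the current point. Then every $H_i$ is nonnegative, and

$$H_j\le\sum_{i\ge j}H_i\le a_j+2\delta_j\le3a_j .$$

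(a) *Size of the step.* Put $\xi_i=|u_i|+3h_i^+$, so that $\xi_i\le3(B+3)a_i$. Level $i$ contributes $E_iu_i+N_ih_i\le|E_i|\xi_i$ to $f$. Also, $\|g\|^2\ge\sum E_i^2$. Hence, for a violated level $j$,

$$p_j\le\lambda(\xi_j+\mu_j),\qquad \mu_j=2\sum_{i\ne j}M^{-|i-j|}\xi_i\le\frac{24(B+3)a_j}{ML\theta^2}\le\frac{\delta_j}{B+1}.$$

Since level $j$ is violated, $BH_j\ge|u_j|>-h_j=\delta_j-H_j$. So $\mu_j<H_j$, and

$$p_j\le\lambda(|u_j|+4H_j). \tag{12}$$

This gives the bound on $P_j$.

(b) *First inequality of (11).* If level $j$ is not violated, then $u_j$ is unchanged and $H_j$ does not decrease. If it is violated, then $H_j$ decreases by at most $4\theta^2p_j$, by (9). So it suffices to show that

$$X:=|u_j+\Delta u_j|+4B\theta^2p_j\le BH_j .$$

If only one kind of row is violated, then $E_j$ has the sign of $u_j$, and $|u_j+\Delta u_j|=\big||u_j|-p_j\big|$. When $p_j\le|u_j|$, (8) gives $X\le|u_j|$. When $p_j>|u_j|$, (8) and (12) give

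$$X\le(\lambda/2)|u_j|+8H_j\le BH_j .$$

If both kinds are violated, then $|u_j|<h_j\le H_j$. In this case, (8) and (12) give $X\le11H_j\le BH_j$.

(c) *Second inequality of (11).* By (9), the sum changes by at most

$$\theta^2\Big[P_{j-1}/2-\sum_{i\ge j}P_i/4\Big].$$

If $J\ge j$, this is nonpositive, since $P_J\ge tM^j$ and $P_{j-1}\le3tM^{j-1}$. If $J<j$, then $h_i\le0$ for all $i\ge j$ before the step. So the new sum is at most

$$\theta^2P_{j-1}/2\le9(B+4)\theta^2a_{j-1}=a_j .\qquad\square$$

**Theorem 5.1.** This system in $\mathbb R^{2s+3}$ satisfies (2) with $\kappa=5\sqrt{s+2}/\theta$. Moreover,

$$\theta^{-2s}\le m\le(C\Lambda)^{s^2}\theta^{-2s},\qquad T\ge\frac1{14L\theta^2}\Big(\frac{\log\Lambda}{2L\theta^2}\Big)^s,$$

where $C$ depends only on $\lambda$.

**Proof.** Subtracting $4/\theta$ from every $w_j$ at the starting point lowers every $h_j$ by 2. The resulting point is the center of a feasible ball of radius $4/5$, which gives the value of $\kappa$. The bounds on $m$ follow from $M^s\le m\le4M^s$.

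Define $\Psi_j=\sum_{i\ge j}8^{j-i}H_i$, so that $\Psi_j\ge H_j\ge0$. By (9),

$$\Delta\Psi_j\ge\theta^2\Big[P_{j-1}/2-5P_j/4+2\sum_{i>j}8^{j-i}P_i\Big]. \tag{13}$$

We use three facts.

(a) A step whose level is not $j$ does not decrease $\Psi_j$. This is clear if $J<j$. If $J>j$, then $2\cdot8^{j-J}P_J\ge4tM^j\ge5P_j/4$.

(b) A step of level $j$ multiplies $\Psi_j$ by at least $1-L\theta^2\ge\exp(-2L\theta^2)$. This follows from (13) and Lemma 5.1.

(c) If no level above $j$ is violated, then $H_i\le\delta_i$ for $i>j$, and so $\Psi_j\le h_j+2\delta_j$. If level $j$ is not violated either, then $\Psi_j\le2\delta_j$.

Put $\gamma_j=(3/4)[\lambda\theta^2/(64\Lambda)]^j$. The choice of $\eta$ gives $\gamma_j\ge4\delta_j$. Call a step of level $j$ *large* if $\Psi_j\ge\gamma_j$ before it. By (c), we then have $h_j\ge\gamma_j/2$.

After a large step of level $j<s$, (10) and (13) give

$$\Psi_{j+1}\ge\lambda\theta^2\gamma_j/64=\Lambda\gamma_{j+1}.$$

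When the next step of level at most $j$ begins, (c) gives $\Psi_{j+1}<\gamma_{j+1}$. By (a) and (b), there are more than

$$\nu=\log\Lambda/(2L\theta^2)$$

large steps of level $j+1$ in between. The stretches that belong to different steps of level $j$ are disjoint.

Initially, $\Psi_0\ge1$. At $x^T$, every $h_i$ is at most $1/2$, so $\Psi_0\le(8/7)(1/2+1/8)<\gamma_0$. By (a) and (b), the number of large steps of level 0 before $x^T$ exceeds

$$\log(4/3)/(2L\theta^2)>1/(7L\theta^2)\ge2 .$$

All but the last of them are followed by another step of level 0 before $x^T$. By induction on $j$, at least $\nu^j/(14L\theta^2)$ large steps of level $j$ are followed, before $x^T$, by a step of level at most $j$. Take $j=s$. □

**Corollary 5.1.** Let $\omega=0$ and $0<\lambda<2$.

(i) There are $c>0$ and $\kappa_0$, depending only on $\lambda$, such that the following holds for each $\kappa\ge\kappa_0$ and all sufficiently large $m$. Some system with at most $m$ rows satisfies (2) and has $T\ge(\log m)^{c\kappa^2}$.

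(ii) For each $s\ge1$, there are systems in $\mathbb R^{2s+3}$ with $m\to\infty$, $\kappa=O(m^{1/(2s)})$, and $T\ge c_s\,m\kappa^2$, where $c_s>0$ depends only on $s$ and $\lambda$. Hence, no bound $T=O(\kappa^am^{1-\delta})$ holds with fixed $a$ and $\delta>0$.

**Proof.** For (i), take $\theta=\theta_0$ and $s=\lfloor\theta_0^2\kappa^2/25\rfloor-2$. Choose $\Lambda$ with $(C\Lambda)^{s^2}\theta_0^{-2s}=m$. For large $m$, we have $\log\Lambda\ge(\log m)/(2s^2)$, and so $T\ge(\log m)^{s/2}$.

For (ii), take $\Lambda=2$ and let $\theta\to0$. Then $m$, $\kappa$, and the lower bound on $T$ have the orders $\theta^{-2s}$, $\theta^{-1}$, and $\theta^{-2s-2}$. For the last claim, take $s>a/(2\delta)$. □

## 6. Acute Systems and the Sequential Method

The chain above depends on obtuse angles between rows. Call a system *acute* if $A_iA_j^{\top}\ge0$ for all $i,j$. Every system with a nonnegative matrix is acute.

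**Theorem 6.1.** Let $\omega=0$ and $1<\lambda<2$. On an acute system, the method stops after at most $1+2\log_\lambda m$ steps, at a point $x\in K$ with

$$\|x-x^0\|\le2\,d(x^0,K).$$

For every $m$, some acute system with at most $m$ rows requires $2\log_\lambda m-C$ steps, where $C$ depends only on $\lambda$.

**Proof.** Write $g_k,t_k$ for the quantities in (3). A step increases no residual, so $I_{k+1}\subset I_k$. By acuteness, $g_{k+1}^{\top}g_k\ge\|g_{k+1}\|^2$. If $I_{k+1}\ne\varnothing$, then

$$0<f(x^{k+1})\le f(x^k)-t_k\,g_{k+1}^{\top}g_k\le f(x^k)\big[1-\lambda\|g_{k+1}\|^2/\|g_k\|^2\big].$$

Thus, $\|g_{k+1}\|^2<\|g_k\|^2/\lambda$. Since $1\le\|g_k\|\le m$ whenever $I_k\neq\varnothing$, the step bound follows. By (5), the final point is no farther than $x^0$ from the projection of $x^0$ onto $K$. This gives the distance bound.

For the lower bound, take $q_j$ copies of $x_j\le0$, for $j=1,\dots,n$. With $S_j=\sum_{i\ge j}q_i^2$, define

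$$q_n=1,\qquad q_j=\big\lfloor\sqrt{(\lambda-1)S_{j+1}}\big\rfloor+1 .$$

Then $S_j>\lambda S_{j+1}$ and $\sqrt{S_j}\le\sqrt{\lambda S_{j+1}}+1$. So the number of rows is $O(\lambda^{n/2})$.

We construct, backward, a run whose $j$th step satisfies only the $j$th group of rows. Before the last step, let $x_n=1$. Suppose that positive values $y_{j+1},\dots,y_n$ are prescribed after step $j$. For a small $\epsilon>0$, put

$$t=\lambda\Big(q_j\epsilon+\sum_{i>j}q_iy_i\Big)\Big/(S_j-\lambda S_{j+1}).$$

Before step $j$, let $x_j=\epsilon$ and $x_i=y_i+tq_i$ for $i>j$. The earlier coordinates are nonpositive and play no part. Then $t=\lambda f/S_j$, as (3) requires. The step produces the values $y_i$, and it makes $x_j$ negative if $\epsilon$ is small. The run has $n$ steps. □

This suggests how to choose the subsystems in the sequential method of Ref. 3, and how long to stay with each. Partition (1) into $p$ acute subsystems, with solution sets $K^1,\dots,K^p$. In a major cycle, visit them in turn, and repeat the equal-weight step on each one until it is satisfied.

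**Corollary 6.1.** Let $1<\lambda<2$ and $\tau=1+2\log_\lambda m$. Each major cycle has at most $p\tau$ steps. The number of cycles that begin at a point $x$ with $\max_t d(x,K^t)>\epsilon$ is at most

$$\lambda p\tau\,d(x^0,K)^2/[(2-\lambda)\epsilon^2].$$

**Proof.** The first claim is Theorem 6.1. A cycle visits every $K^t$, so a cycle of the stated kind has length greater than $\epsilon$. Its squared step lengths therefore sum to more than $\epsilon^2/(p\tau)$. Summing (5) with $\rho=0$ gives $\sum\sigma_k^2\le\lambda d(x^0,K)^2/(2-\lambda)$. □

No interior point is needed here. The image reconstruction system $b'\le Ax\le b''$, $x\ge0$, with $A\ge0$, splits into $p=2$ acute subsystems. Any system in $\mathbb R^n$ splits into at most $4^n$ of them, by assigning each row to a nearest point of a maximal $(1/\sqrt2)$-separated set on the unit sphere.

## 7. Comparisons with Earlier Methods

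A step of the relaxation method on the most violated constraint requires one pass over the matrix, as does a surrogate step. Under (2), the proof of Theorem 3.2 gives $T\le4\kappa^2/\lambda$ for that method. By Corollary 5.1(ii), equal weights can therefore be slower by a factor of order $m$, even when there is an interior solution. Theorem 4.1 limits the loss to a power of $\log m$ when $\kappa$ is fixed.

On acute systems, the advantage can be reversed. If $A$ is the identity matrix and all the constraints are violated, the relaxation method needs $m$ projections. Cimmino's method with coefficients $1/m$ never terminates there when $m\ge2$. Equal surrogate weights with $\lambda=1.7$, the value used in Ref. 3, need fewer than $1+3.8\log m$ steps on every acute system. Finite termination of the relaxation method under angle conditions of this kind was studied by Goffin (Ref. 8).

Theorem 6.1 also applies to the covering problem of minimizing $\|x\|$ subject to $Gx\ge c$, with $G\ge0$. From $x^0=0$, it gives an exactly feasible point within a factor 2 of the optimum, after $O(\log m)$ matrix–vector products. The parallel covering methods of Ref. 12 achieve an arbitrarily good approximation, with iteration bounds that also involve the number of variables and the range of the data.

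Some questions remain open. The constants in the exponents of Theorem 4.1 and Corollary 5.1 do not match. Our lower bounds concern equal weights only, and they use repeated rows. Theorem 4.1 is proved for the basic method, and we do not know whether it extends to the sequential method with an arbitrary partition.
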